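# When Can Optimal Transport Barycenters Be Learned Without an Adversary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolesov et al. (2024) reduced the training of Optimal Transport (OT) barycenters from three levels of optimization to two. We ask whether one level is enough when the maps and potentials belong to a model class, while the distributions may be too complicated to model. The answer is yes if the maps are reversible with bounded log-weights, as bi-Lipschitz normalizing flows are, and the data have finite relative entropy $H$. For finite classes and bounded costs and potentials, we construct one expected loss whose approximate global minimizers obtain the guarantee of adversarial training. The resources needed are polynomial in $H$, the weight bound, the logarithm of the class size and the inverse accuracy. No density model has to fit the data. We then prove that, with black-box access to the class, neither assumption can be dropped, even for the quadratic cost and with arbitrary auxiliary models. Without reversibility, every single-level objective needs resources exponential in the dimension on some subspace-constrained barycenter problem. With reversibility, a loss with values in $[0,1]$ must in the worst case be minimized to precision $O(1/H)$, over an exponentially wide range of $H$, unless its other resources are exponential. Our objective attains this precision up to a polynomial factor in the dimension.

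## 1. Introduction

Neural barycenter solvers are often compared by the number of nested optimizations they require. Those of Fan et al. (2021) and Korotin et al. (2022) use three. Kolesov et al. (2024) need only two, for general costs, and they list the remaining adversarial game among the limitations of their method. A plain minimization would give a loss that can be decreased, monitored and compared between runs.

The adversary, however, has a real advantage: it needs to represent only the *solution*. A map between two image distributions can be simple even when neither distribution has a small generative model. The single-level methods we know of either

- **a)** integrate against a reference measure that must cover the barycenter or the plan, or solve an inner problem whenever the loss is evaluated; or
- **b)** rely on a density model that fits the data.

We ask whether one can remove the adversary and keep its advantage.

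**Contribution.**

1. For finite classes of reversible maps, bounded costs and potentials, and data of finite relative entropy, we give a single-level objective with a polynomial guarantee (§4). It covers classical and weak costs. It is assembled from the maps and potentials that the adversarial method would use, and needs no further approximation assumption.
2. In a black-box model, we prove an exponential separation between one level and two when the maps are not reversible (§5). The bound applies to every parameterization, including likelihood-based ones.
3. In the same model, we show that the dependence of our optimization precision on the entropy is optimal (§5).

**Notations.** All spaces are Polish. For a distribution $\mathbb P$ and a Markov kernel $T$, the joint law is $\mathbb P\otimes T$. Joint laws are always read on $\mathcal X_k\times\mathcal Y$. We put $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. The letter $C$ without a subscript denotes absolute constants.

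## 2. Background

### 2.1 Classical and weak OT barycenters

Fix inputs $\mathbb P_k$ on $\mathcal X_k$, positive weights $\lambda_k$ summing to one, and weak costs $C_k(x,\mu)$, for $k=1,\dots,K$. Classical costs are $C_k(x,\mu)=\int c_k(x,y)\,d\mu(y)$. For a tuple $T$ of kernels from $\mathcal X_k$ to $\mathcal Y$, let

$$\mathrm{cost}(T)=\sum_k\lambda_k\,\mathbb E_{x\sim\mathbb P_k}C_k\big(x,T_k(\cdot|x)\big).$$

Call $T$ *aligned* if all $\mathbb P_k\otimes T_k$ have the same second marginal. The barycenter value $\mathcal L^*$ is the least cost of an aligned tuple. The common marginal of a minimizer $T^*$ is a barycenter $\mathbb Q^*$.

### 2.2 The adversarial guarantee

Potentials $f=(f_k)$ are *congruent* if $\sum_k\lambda_kf_k\equiv0$. Put

$$\mathcal V(f,T)=\mathrm{cost}(T)-\sum_k\lambda_k\,\mathbb E_{\mathbb P_k\otimes T_k}f_k(y).$$

If $T$ is aligned, then $\mathcal V(f,T)=\mathrm{cost}(T)$ for all congruent $f$. On compact spaces, for costs that are bounded below, lower semicontinuous and convex in $\mu$, Kolesov et al. (2024, Thm. 4.1) prove $\mathcal L^*=\sup_f\inf_T\mathcal V(f,T)$, with $f$ continuous and congruent.

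For a class $\mathcal F$ of congruent potentials, define

$$\mathrm{Gap}(T)=\max_{f\in\mathcal F}\mathcal V(f,T)-\mathcal L^*.$$

The *adversarial estimator* minimizes the empirical version of $\max_f\mathcal V(f,T)$ over a class $\mathcal T$. This is their game with the potentials as the inner player. The order does not affect the population value when the classes contain a saddle point.

A small gap gives accurate maps. For classical costs, Euclidean $\mathcal Y$ and deterministic $T^*$, suppose some $f^*\in\mathcal F$ satisfies

$$c_k(x,y)-f_k^*(y)\ \ge\ c_k(x,T_k^*x)-f_k^*(T_k^*x)+\beta|y-T_k^*x|^2-\varepsilon_0 \tag{1}$$

for $\mathbb P_k$-almost all $x$ and all $y$. Integrating gives

$$\sum_k\lambda_k\,\mathbb E_{\mathbb P_k\otimes T_k}|y-T_k^*x|^2\le\frac{\mathrm{Gap}(T)+\varepsilon_0}{\beta}. \tag{2}$$

For weak costs, if $\mathcal F$ contains an optimal potential $f^*$, the two duality gaps of Kolesov et al. (2024) at $(f^*,T)$ sum to at most $\mathrm{Gap}(T)$. Their quality bounds for regularized plans then apply.

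### 2.3 Computational setup

We observe $n$ independent samples from each $\mathbb P_k$. The classes $\mathcal T$ and $\mathcal F$ are finite, for example networks with weights of fixed precision. We put $s=\log(2|\mathcal T||\mathcal F|)$.

A *single-level objective* is an expected loss that is minimized over all its parameters. The cost of evaluating the loss matters, since otherwise one could hide the maximum over $\mathcal F$ inside it. We count resources precisely in §5.

## 3. Related works

**Non-minimax OT solvers.** Li et al. (2020) use a regularized dual with a fixed support measure. Korotin et al. (2021) treat the quadratic cost with convex networks. Their congruence penalty needs a weight that bounds the density of $\mathbb Q^*$ relative to a chosen measure, and this weight can be exponential in the dimension. Our bounds involve only expected logarithms of density ratios. Kolesov et al. (2023) use Langevin sampling inside the training loop. For two marginals, Park et al. (2026) solve an inner fixed-point problem for the quadratic cost, and Dyachenko et al. (2026) give a variational objective for entropic OT.

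**Alignment by likelihood.** The closest methods align distributions through a shared density model (Usman et al., 2020; Cho et al., 2022; Gong et al., 2023). Our objective belongs to this family. Cho et al. bound a Jensen–Shannon divergence, with slack equal to the error of the density model. They prove alignment when the minimization runs over all invertible maps, so that the data can be fitted exactly. We obtain alignment and optimality even when this slack stays large.

**Borrowed techniques.** Alvarez-Melis et al. (2022) convert a distinguisher into an improvement of log-loss. Błasiok et al. (2024) deduce indistinguishability from the fact that slightly larger models cannot keep improving a bounded loss. We use both ideas. Our log-weights follow the calculus of stochastic and surjective flows (Wu et al., 2020; Nielsen et al., 2020). The lower bounds use presampling (Unruh, 2007; Coretti et al., 2018), in an iteration similar in spirit to that of Beigel (1994).

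## 4. Proposed Method

All proofs are in Appendix A.

### 4.1 Reversible maps

Fix reference probability measures $\nu_k$ on $\mathcal X_k$ and $\mu_0$ on $\mathcal Y$. A kernel $T_k$ is *reversible* if it comes with a backward kernel $R_k$ and a computable log-weight $w_k$ such that

$$\mu_0(dy)R_k(dx|y)=e^{w_k(x,y)}\,\nu_k(dx)T_k(dy|x). \tag{3}$$

For a normalizing flow, $R_k=T_k^{-1}$ and $w_k=\log|\det\nabla T_k(x)|+\log\mu_0(T_kx)-\log\nu_k(x)$. A stochastic encoder and decoder with positive densities also satisfy (3).

We make three assumptions.

- **(A1)** Every $T\in\mathcal T$ consists of reversible kernels with $|w_k|\le\Lambda$, where $\Lambda\ge1$.
- **(A2)** After a common rescaling, $C_k(x,T_k(\cdot|x))\in[0,1]$ almost surely for $T\in\mathcal T$, and $|f_k|\le1$ for $f\in\mathcal F$.
- **(A3)** $\sum_k\lambda_k\mathrm{KL}(\mathbb P_k\|\nu_k)\le H<\infty$.

To allow approximate solutions, define the *defect*

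$$\xi(T)=\inf_{\mathbb Q}\sum_k\lambda_k\mathrm{TV}(\mathbb P_k\otimes T_k,\ \mathbb Q\otimes R_k).$$

It vanishes for aligned flows. It also vanishes for aligned stochastic maps whose $R_k$ are the true backward conditionals.

### 4.2 A single-level objective

Fix $\tau\in(0,\frac12]$. The construction rests on one observation: **congruence says that the numbers $\lambda_k(1-\tau f_k(y))$ form a probability vector.** A potential can therefore serve as a gate in a likelihood model, and no normalizing constant appears.

A *layer* is a triple $(A,B,f)\in\mathcal T\times\mathcal T\times\mathcal F$. Given $y$, it draws

$$k\sim\lambda,\qquad x\sim R_k^A(\cdot|y),\qquad y'\sim T_k^B(\cdot|x).$$

It outputs $y'$ and earns the reward

$$r=w_k^B(x,y')-w_k^A(x,y)+\log\big(1-\tau f_k(y')\big). \tag{4}$$

A *stack* $G$ is a list of $|G|\ge0$ layers, applied in order. Let $\mathcal E_G(y)$ be its expected total reward when started at $y$. For $\theta=(T,G)$, our objective is

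$$J(\theta)=\tau\,\mathrm{cost}(T)-\sum_k\lambda_k\,\mathbb E_{\mathbb P_k\otimes T_k}\big[w_k(x,y)+\mathcal E_G(y)\big]+\tau^2|G|. \tag{5}$$

We minimize it over the set $\Theta$ of pairs with

$$|G|\le\bar L:=\big\lfloor (H+\Lambda+2)/\tau^2\big\rfloor+1.$$

Let $J_n$ be (5) with the empirical measures in place of the $\mathbb P_k$.

**Theorem 4.1 (One level suffices for reversible maps).** *Assume (A1)–(A3).*

1. *If $\theta=(T,G)\in\Theta$ satisfies $J(\theta)\le\min_\Theta J+3\tau^2$, then*
$$\mathrm{Gap}(T)\le5\tau+\min_{T^\circ\in\mathcal T}\Big\{\mathrm{cost}(T^\circ)-\mathcal L^*+\frac{12\Lambda\bar L}{\tau}\,\xi(T^\circ)\Big\}. \tag{6}$$
2. *If $n\ge C\Lambda^2(H+\Lambda)^3\tau^{-10}(s+\log(1/\alpha))$, then with probability at least $1-\alpha$, the bound (6) holds for every $\theta\in\Theta$ with $J_n(\theta)\le\min_\Theta J_n+\tau^2$.*

In particular, suppose that the barycenter maps are flows in $\mathcal T$ and that (1) holds. Then $\mathrm{Gap}(T)\le5\tau$, and the squared error in (2) is at most $(5\tau+\varepsilon_0)/\beta$. Apart from (A3), nothing is assumed about the complexity of the distributions. Ordinary OT is included: take $K=2$, $C_2=0$, and fix $T_2$ to be the identity.

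**Why it works.** Given any model, the true maps can imitate it at the price of one layer. That layer goes back through the true maps and forward through those of the model. The log-weights of the true maps cancel, and the old stack receives exactly its old input. The gate then earns a bonus for any misalignment that $f$ detects. Together with the change in transport cost, the improvement is at least $\tau\,\mathrm{Gap}(T)-2\tau^2$. There is room for the extra layer because the total reward cannot exceed $H$.

**Proposition 4.2 (Dequantized data).** *Let $\mathcal X_k=\mathcal Y=\mathbb R^D$, with reference densities proportional to $(1+|x|)^{-D-1}$. Let each $\mathbb P_k$ be an arbitrary distribution on $[0,1]^D$ convolved with uniform noise on $[0,\sigma]^D$, where $\sigma\le1$.*

1. *(A3) holds with $H=CD\log(2D/\sigma)$.*
2. *For $\kappa$-bi-Lipschitz diffeomorphisms with $|T_k(0)|\le\kappa$, (A1) holds with $\Lambda=CD\log(2\kappa)$.*
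3. *Suppose the $T_k^*$ are diffeomorphisms and $T_k^\circ=T_k^*\circ(\mathrm{id}+v_k)$, where $v_k$ is $C^1$ and $|v_k|,\|\nabla v_k\|_{\rm op}\le\varepsilon\le\frac12$. Then $\xi(T^\circ)\le2D\varepsilon/\sigma$.*

For such data, inverse-polynomial accuracy in this $C^1$ sense makes the defect term in (6) small.

### 4.3 Computing the loss

**Algorithm 1 (one unbiased evaluation of $J$).**

1. Draw $k\sim\lambda$, $x\sim\mathbb P_k$ and $y\sim T_k(\cdot|x)$.
2. Set $\mathrm{loss}\leftarrow\tau\widehat C_k-w_k(x,y)+\tau^2|G|$, where $\widehat C_k$ is an unbiased estimate of the cost. For a classical cost, take $c_k(x,y)$.
3. Run the layers of $G$ from $y$, subtracting each reward (4).

This uses one data point and $O(\bar L)$ network evaluations. The law of the discrete choices does not depend on $\theta$, so they need no score-function gradient estimator. Maps and potentials all minimize the same loss.

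## 5. Lower Bounds

Let $D=3d$, $\mathcal X_1=\mathcal X_2=\mathcal X=[-3,3]^D$, $\lambda=(\frac12,\frac12)$ and $c_k(x,y)=\frac12|x-y|^2$. The space $\mathcal Y$ is either $\mathcal X$ or

$$\mathcal Y_0=[-3,3]^d\times\{0\}\times[-3,3]^d.$$

These correspond to the data-space and manifold-constrained setups of Kolesov et al. (2024), the latter with a linear generator. The entropy $H$ is measured against the uniform distribution on $\mathcal X$.

An *instance* consists of $\mathbb P_1,\mathbb P_2$ and a *library* of $2^d$ pairs $(T^a,f^a)$ of maps and congruent potentials, with $|f_k^a|\le4d$. It is *admissible* if some entry consists of the exact barycenter maps and potentials satisfying (1) with $\beta=1/(1100d)$ and $\varepsilon_0=2^{-d}$.

An *$(S,q)$-scheme* has a parameter $\theta\in\{0,1\}^S$ and two randomized procedures, chosen independently of the instance.

- The **loss** reads $\theta$, makes at most $q$ adaptive requests for samples or library evaluations, and returns a number in $[0,1]$. Its expectation is $J(\theta)$.
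- The **decoder** reads $\theta$ and $x$, makes at most $q$ library evaluations, and returns $\widehat T_\theta(x)$.

Other computation is unlimited. The parameter may encode library indices and any auxiliary model, such as a convex network, a flow or a diffusion model. The scheme *solves* an instance with *tolerance* $\eta$ if

$$J(\theta)\le\min J+\eta\quad\Longrightarrow\quad\mathbb E_{x\sim\mathbb P_1}|\widehat T_\theta(x)-T_1^*(x)|^2\le d/8. \tag{7}$$

This asks for little. In our hard instances, simply projecting $x$ onto $\mathcal Y$ has error about $d$ or $2d$.

**Theorem 5.1 (Both assumptions are needed).** *There is an absolute constant $C$ such that the following holds for all large $d$ and all $h$ with $Cd^2\le h\le2^{d/9}$.*

1. *Suppose a scheme with $S,q\le2^{d/8}$ solves, with tolerance $\eta$, every admissible instance with $\mathcal Y=\mathcal Y_0$ and $H\le Cd^2$. Then $\eta\le C2^{-d/8}$.*
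2. *Suppose a scheme with $S,q\le2^{d/8}$ solves, with tolerance $\eta$, every admissible instance with $\mathcal Y=\mathcal X$ and $H\le h$ whose library maps are volume-preserving involutions. Then $\eta\le C/h$.*
3. *Objective (5) gives a scheme with $S,q\le Chd^3$ that solves all instances in statement 2 with tolerance $1/(Chd^4)$.*
4. *On every admissible instance, whatever $H$ is, the adversarial estimator reaches the accuracy in (7) from $Cd^3$ samples with probability at least $1-2^{-d}$.*

Statements 1 and 4 separate one level from two exponentially. The adversarial loss uses a constant number of samples and evaluations, and the proof shows that inverse-polynomial optimization accuracy suffices for it.

Statements 2 and 3 determine the precision needed for reversible maps, up to a factor of order $d^4$. With $h=2^{d/9}$, statement 2 gives an exponential separation for the ordinary Wasserstein-2 barycenter of nearly singular data.

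## 6. Discussion

**Potential impact.** In the black-box setting, the need for an adversary depends on whether transport can be run backwards and on how singular the data are. A general cost and a hard density estimation problem are not obstacles in themselves. For constrained barycenters, the two levels used by Kolesov et al. (2024) cannot in general be reduced to one.

**Limitations.** **(a)** Theorem 4.1 concerns approximate global minimizers. We do not prove that gradient descent finds them, and we report no experiments. **(b)** Its sample bound has large exponents, which we have not optimized. **(c)** The lower bounds treat the library as an oracle and use discontinuous maps. They do not exclude methods that exploit a particular architecture, or adaptive sequences of different minimization problems.

## A. Proofs

### A.1 Proof of Theorem 4.1

**Step 1: normalization.** We claim that every layer satisfies

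$$\int\mathbb E\big[e^r\varphi(y')\mid y\big]\,\mu_0(dy)=\int\varphi\,d\mu_0\qquad(\varphi\ge0). \tag{8}$$

Fix $k$. By (3) for $A$, the measure $e^{-w_k^A}\mu_0(dy)R_k^A(dx|y)$ has $x$-marginal $\nu_k$. By (3) for $B$, the measure $e^{w_k^B}\nu_k(dx)T_k^B(dy'|x)$ has $y'$-marginal $\mu_0$. The left side of (8) is therefore $\sum_k\lambda_k\int(1-\tau f_k)\varphi\,d\mu_0$, and congruence proves the claim.

Jensen's inequality and induction on $|G|$ now give $\int e^{\mathcal E_G}d\mu_0\le1$.

**Step 2: a good model has room for another layer.** Put $e_k(x)=\mathbb E_{y\sim T_k(\cdot|x)}[w_k(x,y)+\mathcal E_G(y)]$. By Jensen's inequality, (3) and Step 1, $\int e^{e_k}d\nu_k\le1$. Hence

$$\mathbb E_{\mathbb P_k}e_k\le\mathrm{KL}(\mathbb P_k\|\nu_k)+\log\int e^{e_k}d\nu_k\le\mathrm{KL}(\mathbb P_k\|\nu_k).$$

It follows that $J(T,G)\ge-H+\tau^2|G|$. A model with an empty stack has $J\le\tau+\Lambda$. Under the hypothesis of statement 1,

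$$\tau^2|G|\le H+\Lambda+\tau+3\tau^2\le H+\Lambda+2,$$

so $|G|+1\le\bar L$.

**Step 3: comparison.** Fix $T^\circ\in\mathcal T$, $f\in\mathcal F$ and a distribution $\mathbb Q$. Write $\xi=\sum_k\lambda_k\mathrm{TV}(\mathbb P_k\otimes T_k^\circ,\mathbb Q\otimes R_k^\circ)$.

Let $G'$ be the layer $(T^\circ,T,f)$ followed by $G$. By Step 2, $\theta'=(T^\circ,G')$ belongs to $\Theta$. Let $\bar{\mathbb Q}$ be the $\lambda$-average of the second marginals of $\mathbb P_k\otimes T_k^\circ$. Then

$$J(\theta')=\tau\,\mathrm{cost}(T^\circ)-\sum_k\lambda_k\mathbb E_{\mathbb P_k\otimes T_k^\circ}w_k^\circ-\int\mathcal E_{G'}\,d\bar{\mathbb Q}+\tau^2(|G|+1). \tag{9}$$

Define

$$\Psi_k(x,y)=-w_k^\circ(x,y)+\mathbb E_{y'\sim T_k(\cdot|x)}\big[w_k(x,y')+\log(1-\tau f_k(y'))+\mathcal E_G(y')\big].$$

Each reward has absolute value at most $2\Lambda+1\le3\Lambda$, so $|\Psi_k|\le3\Lambda\bar L$. Also $\mathrm{TV}(\bar{\mathbb Q},\mathbb Q)\le\xi$, which gives

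$$\sum_k\lambda_k\mathrm{TV}(\bar{\mathbb Q}\otimes R_k^\circ,\ \mathbb P_k\otimes T_k^\circ)\le2\xi.$$

Consequently,

$$\int\mathcal E_{G'}\,d\bar{\mathbb Q}=\sum_k\lambda_k\mathbb E_{\bar{\mathbb Q}\otimes R_k^\circ}\Psi_k\ \ge\ \sum_k\lambda_k\mathbb E_{\mathbb P_k\otimes T_k^\circ}\Psi_k-12\Lambda\bar L\xi.$$

Insert this into (9) and subtract from (5). All terms containing $w_k^\circ$, $w_k$ or $\mathcal E_G$ cancel, leaving

$$J(\theta)-J(\theta')\ge\tau\big(\mathrm{cost}(T)-\mathrm{cost}(T^\circ)\big)+\sum_k\lambda_k\mathbb E_{\mathbb P_k\otimes T_k}\log(1-\tau f_k)-\tau^2-12\Lambda\bar L\xi.$$

Since $\log(1-t)\ge-t-t^2$ for $|t|\le\frac12$,

$$3\tau^2\ge J(\theta)-J(\theta')\ge\tau\big(\mathcal V(f,T)-\mathrm{cost}(T^\circ)\big)-2\tau^2-12\Lambda\bar L\xi.$$

Optimizing over $f$, $\mathbb Q$ and $T^\circ$ proves (6).

**Step 4: samples.** Apart from the deterministic penalty, the loss at a data point is bounded in absolute value by $5\Lambda\bar L$. Moreover $\log|\Theta|\le4s\bar L$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$,

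$$\max_\Theta|J_n-J|\le C\Lambda\bar L\sqrt{\frac{s\bar L+\log(1/\alpha)}{n}}.$$

For the stated $n$ this is at most $\tau^2$. A $\tau^2$-minimizer of $J_n$ is then a $3\tau^2$-minimizer of $J$. ∎

### A.2 Proof of Proposition 4.2

The density $p$ of $\mathbb P_k$ is at most $\sigma^{-D}$ and is supported in $[0,2]^D$. The integral of $(1+|x|)^{-D-1}$ equals the volume of the unit ball, which is at most $6$. This proves statement 1.

For statement 2, we have $|\log|\det\nabla T_k||\le D\log\kappa$. The ratio $(1+|T_kx|)/(1+|x|)$ lies between $1/(2\kappa^2)$ and $2\kappa$.

For statement 3, the maps $S_t=\mathrm{id}+tv_k$, $0\le t\le1$, are diffeomorphisms. With $\mathbb Q=\mathbb Q^*$, the $k$-th total variation distance in the defect equals

$$\mathrm{TV}\big((S_1)_\#\mathbb P_k,\mathbb P_k\big)=\tfrac12\int\big|p(S_1)\det\nabla S_1-p\big|.$$

For smooth $p$, the $t$-derivative of $p(S_t)\det\nabla S_t$ is bounded in absolute value by $\varepsilon(|\nabla p|+2Dp)(S_t)\det\nabla S_t$. Integrating in $x$ and $t$ bounds the distance by $\frac\varepsilon2(\int|\nabla p|+2D)$. This extends by mollification to densities of bounded variation. The uniform noise gives $\int|\nabla p|\le2D/\sigma$. ∎

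### A.3 Proof of Theorem 5.1, statements 3 and 4

By (2), a gap of at most $4\cdot10^{-5}$ gives the accuracy in (7) for large $d$. The cost is at most $54d$.

For statement 4, there are $4^d$ pairs of maps and potentials. With $Cd^3$ samples, Hoeffding's inequality estimates all values of $\mathcal V$ within $10^{-5}$, with probability at least $1-2^{-d}$. Since $\mathrm{Gap}(T^*)=0$, every $10^{-5}$-minimizer of the empirical adversarial objective has gap at most $3\cdot10^{-5}$.

For statement 3, a volume-preserving involution satisfies (3) with $R_k=T_k$ and $w_k=0$. Divide costs and potentials by $54d$. Apply Theorem 4.1 with $\Lambda=1$, $H=h$, $T^\circ=T^*$ and $\tau=10^{-5}/(270d)$. The gap in the original units is at most $10^{-5}$.

Here $\bar L=O(hd^2)$, and each layer takes $3d$ bits. Unused bit strings can be assigned to any fixed model. The loss is $O(\bar L)$ in absolute value, so rescaling it to $[0,1]$ gives tolerance at least $\tau^2/(C\bar L)\ge1/(Chd^4)$. ∎

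### A.4 Proof of Theorem 5.1, statements 1 and 2

We construct random instances $I_1,\dots,I_m$. A parameter that is optimal for $I_j$ will have almost the same loss on $I_{j+1}$, but will decode to the wrong map there. The minimum loss must then fall by order $\eta$ at every step, which forces $\eta=O(1/m)$.

We treat the two statements together, as cases 1 and 2. Put

$$N=2^d,\qquad\Sigma=\{\pm1\}^d,\qquad r=2^{-d}/10,\qquad2\le m\le N^{1/8},\qquad M=4^mN^2.$$

Points have three blocks, $y=(y^1,y^2,y^3)$. Signs are taken coordinatewise, with $\operatorname{sign}0=1$. We assume throughout that $d$ is large.

**Step 1: random graphs.** We define bipartite graphs $\Gamma_j$ with coloured edges, a left root and a right root. Every vertex has a *label* in $\Sigma$ and a *tag* in $\{0,1/M,\dots,(M-1)/M\}$. The *secret* of a graph consists of the labels of its two roots and the tags of all its vertices.

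The graph $\Gamma_1$ is one edge of colour 1, with a uniform secret. To form $\Gamma_{j+1}$:

1. Add a disjoint copy $\Gamma_j'$ of $\Gamma_j$.
2. Redraw the secret of the copy uniformly, keeping its other labels.
3. Join the left root of $\Gamma_j$ to the right root of $\Gamma_j'$ by an edge of colour $j+1$. These two vertices are the new roots.

By induction, $\Gamma_j$ has $2^j$ vertices, each colour is a matching, each root meets every colour, and colour $j$ has just one edge. The label of a current root is never copied, so the secret is uniform and independent of the non-root labels.

Take an independent sequence $(\Gamma_j(u))_j$ for every *cell* $u\in\Sigma$. Also draw distinct uniform library indices $a_1,\dots,a_m$. With probability at least $1-N4^m/M=1-1/N$, no two tags in the same cell coincide.

**Step 2: the instances.** In case 1, a vertex with label $p$ has position $\bar p=p$, and we put $\mathcal B=[0,r)^D$. In case 2, a vertex with label $p$ and tag $t$ has position $\bar p=p+(rt,0,\dots,0)$. In this case we shorten $\mathcal B$ to $[0,r/M)$ in the first coordinate of blocks 2 and 3.

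In $I_j$, the inputs are the laws of

$$x_1=(u,2\bar p,0)+\zeta,\qquad x_2=(u,0,2\bar z)+\zeta. \tag{10}$$

Here $u\in\Sigma$ and $\zeta\in\mathcal B$ are independent and uniform, and $\bar p,\bar z$ are the positions of the left and right roots of $\Gamma_j(u)$. Computing the volume of $\mathcal B$ gives $H\le C_0d^2$ in case 1 and $H\le C_0d^2+3m$ in case 2, for an absolute constant $C_0$.

For $E\subset\Sigma^2$ and $(v,v')\in[-3,3]^{2d}$, define

$$g_E(v,v')=\tfrac18\min\Big\{\operatorname{dist}\big((v,v'),E+[0,2r]^{2d}\big)^2,\tfrac14\Big\},\qquad\Phi_E(v,v')=\|v'\|_1-g_E(v,v').$$

If $\operatorname{sign}(v,v')\notin E$, then $g_E=1/32$. In general, the value at $(v,v')$ depends on $E$ only through whether it contains this sign vector.

For $i\le j$, library entry $a_i$ is built from the edges of colour $i$. All other entries are built in the same way from the empty set of edges. Let $E_i^L$ be the set of pairs $(u,p)$ where $p$ labels a left endpoint of such an edge in $\Gamma_j(u)$. Define $E_i^R$ likewise for right endpoints. The potentials are $(f,-f)$, with $f$ and the maps as follows.

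*Case 1.* Put $f(y)=\Phi_{E_i^R}(y^1,y^3)$. Both maps are the projection onto $\mathcal Y_0$, with these corrections:

- On $(u,2p,0)+\mathcal B$, where $p$ labels the left root, $T_1$ adds $(0,0,z)$. Here $z$ labels the colour-$i$ neighbour of that root.
- On $(u,0,2z)+\mathcal B$, for any $u,z\in\Sigma$, $T_2$ subtracts $(0,0,z)$.

*Case 2.* Put $f(y)=\Phi_{E_i^R}(y^1,y^3)-\Phi_{E_i^L}(y^1,y^2)$. For every colour-$i$ edge of $\Gamma_j(u)$, with endpoint positions $\bar p,\bar z$:

- $T_1$ exchanges $(u,2\bar p,0)+\mathcal B$ and $(u,\bar p,\bar z)+\mathcal B$ by translation.
- $T_2$ exchanges $(u,0,2\bar z)+\mathcal B$ and $(u,\bar p,\bar z)+\mathcal B$ by translation.

Both maps fix all other points. When the tags are distinct, the boxes are disjoint, so the maps are volume-preserving involutions.

**Step 3: admissibility.** We show that entry $a_j$ has the required properties in $I_j$ when the tags are distinct.

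**Lemma A.1.** *Let $E$ be the graph of a function $\Sigma\to\Sigma$. Let $(u,z)\in E$ and $(v_*,v_*')\in(u,z)+[0,2r]^{2d}$. For $(v,v')\in[-3,3]^{2d}$, put $e=v-v_*$, $e'=v'-v_*'$ and*
$$\rho=\Phi_E(v,v')-\Phi_E(v_*,v_*')-\langle z,e'\rangle.$$
*Then, with $\beta=1/(1100d)$,*
$$-\tfrac18(|e|^2+|e'|^2)\le\rho\le\tfrac14|e|^2+(\tfrac12-\beta)|e'|^2.$$

*Proof.* We have $\rho=\Delta-g_E(v,v')$, where $\Delta=\|v'\|_1-\langle z,v'\rangle\ge0$. This gives the lower bound. If $\operatorname{sign}v'=z$, then $\Delta=0$ and the upper bound follows.

Otherwise, $2t\le\frac12(1+t)^2$ gives $\Delta\le\frac12|v'-z|^2$. If $\operatorname{sign}v=u$, then $g_E=1/32$ because $E$ is a graph. If not, $|v-u|\ge1$. In either case,

$$\rho\le\tfrac14|v-u|^2+\tfrac12|v'-z|^2-\tfrac1{32}\le\tfrac14|e|^2+\tfrac12|e'|^2-\tfrac1{64},$$

since moving the base point changes the squares by $O(dr)$. Finally, $\beta|e'|^2\le17d\beta\le1/64$. ∎

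The sets $E_j^L,E_j^R$ are graphs. Entry $a_j$ sends both points in (10) to the projection $y_*$ of their midpoint onto $\mathcal Y$, so its maps are aligned. Put $e=y-y_*$. Let $\rho_R$ and $\rho_L$ be the remainders of Lemma A.1 for blocks $(1,3)$ and $(1,2)$.

In case 1, the increments of $c_k(x_k,\cdot)-f_k$ from $y_*$ to $y$ equal $\frac12|e|^2\mp\rho_R\ge\beta|e|^2$. Thus (1) holds with $\varepsilon_0=0$. Integrating against any aligned tuple shows that these maps are the unique optimal ones.

In case 2, the increments equal $\frac12|e|^2\mp(\rho_R-\rho_L)$, up to an error of at most $10r$ caused by the tags. By the lemma they are at least $\beta|e|^2-2^{-d}$.

It remains to check exact optimality in case 2. Take $x=(u,2\bar p,0)+\zeta$ and $x'=(u',0,2\bar z')+\zeta'$ in the two supports. Primes on root positions refer to the cell $u'$. Put

$$\varphi(x)=2|\bar p|^2+2\langle\bar p,\zeta^2\rangle-2\langle\bar z,\zeta^3\rangle,\qquad\psi(x')=2|\bar z'|^2-2\langle\bar p',\zeta'^2\rangle+2\langle\bar z',\zeta'^3\rangle.$$

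Then

$$\tfrac12|x-x'|^2-\varphi(x)-\psi(x')=\tfrac12|(u-u',0,0)+\zeta-\zeta'|^2+2\langle\bar p'-\bar p,\zeta'^2\rangle+2\langle\bar z-\bar z',\zeta^3\rangle.$$

This equals $\frac12|\zeta-\zeta'|^2$ if $u=u'$, and is at least $2-O(dr)$ otherwise. Hence (10) is the unique optimal coupling of the inputs. The equal-weight barycenter of two measures is the law of the midpoint under this coupling (Agueh & Carlier, 2011), so entry $a_j$ gives the barycenter maps.

**Step 4: removing the information in the parameter.** The next lemma is the presampling argument of Unruh and Coretti et al. We include its proof.

**Lemma A.2.** *Let $\omega$ be uniform on $\Omega^N$, with $\Omega$ finite, and let $\theta(\omega)$ take at most $2^S$ values. Put $\kappa=(S+d)/\sqrt N$. Outside an event of probability at most $1/N$, the space splits into pieces with the following properties.*

- *On each piece, $\theta$ and the coordinates in some set $F$, $|F|\le\sqrt N$, are constant.*
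- *Consider a randomized procedure with output in $[0,1]$ that reads at most $q$ coordinates. Its expectation on the piece changes by at most $\kappa q$ when the coordinates outside $F$ are redrawn uniformly.*

*Proof.* Let $W$ be the unassigned part of a level set of $\theta$. While $\Pr(W)\ge2^{-S-d}$, choose $(F,b)$ maximizing $2^{-\kappa|F|}\Pr(W\mid\omega_F=b)$, and remove the piece $W\cap\{\omega_F=b\}$. Comparison with $F=\emptyset$ shows that the piece is nonempty and $|F|\le\sqrt N$. The remainders of all level sets have total probability at most $2^{-d}$.

For $F'$ disjoint from $F$, maximality and Bayes' formula give

$$\Pr(\omega_{F'}=b'\mid\text{piece})\le2^{\kappa|F'|}|\Omega|^{-|F'|}.$$

Fix the internal randomness of the procedure. Each transcript specifies at most $q$ coordinates. Its probability on the piece is therefore at most $2^{\kappa q}$ times its probability after redrawing. The total variation distance between the transcript laws is at most $1-2^{-\kappa q}\le\kappa q$. ∎

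**Step 5: consecutive instances have nearly the same loss.** A library evaluation is determined by the answer to one *probe* $(a,u,p,z,t,t')$. Here $u,p,z$ are the signs of the three blocks of the point. The tags $t,t'$ are read from the point if it lies in a box of one of the forms above, and are set to zero when absent.

If $a=a_i$ with $i\le j$, the probe reveals:

- in both cases, whether $(u,z)\in E_i^R$;
- in case 1, the label of the left root's colour-$i$ neighbour, provided $p$ labels the left root;
- in case 2, whether $(u,p)\in E_i^L$, and the colour-$i$ edges of $\Gamma_j(u)$ with left tag $t$ or right tag $t'$, including the labels and tags of their endpoints.

For other $a$, it returns nothing. If tags collide, we evaluate the maps by any fixed rule from these answers. The expected loss $J_j$ on $I_j$ is then always defined. Let $\theta_j$ be its first minimizer. We claim that

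$$\big|\mathbb E J_{j+1}(\theta_j)-\mathbb E J_j(\theta_j)\big|\le5N^{-1/4}. \tag{11}$$

Condition on $a_1,\dots,a_j$ and the non-root labels of all $\Gamma_j(u)$. Their secrets $\omega(u)$ are independent and uniform, and they determine $\theta_j$. Regard $a_{j+1}$ and the secrets $\omega'(u)$ of the new copies as internal randomness. In either instance, a sample or probe reads at most one coordinate of $\omega$.

Apply Lemma A.2 to both runs of the loss. At a total cost of $1/N+2\kappa q$, we may assume that $\theta_j$ and $\omega_F$ are fixed and that the other coordinates are uniform.

Draw in advance $q$ cells and noise vectors for samples from each input. Let $U_1,U_2$ be the two sets of cells. Except with probability $q(\sqrt N+q)/N$, the set $U_2$ is disjoint from $F\cup U_1$. Condition on such a draw.

Build $I_j$ from $\omega$. Build $I_{j+1}$ after **exchanging $\omega(u)$ and $\omega'(u)$ for every $u\in U_2$**. This exchange preserves the law of $I_{j+1}$.

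The two runs now receive identical samples. On $U_1$, the left root comes from $\omega(u)$ in both instances. On $U_2$, so does the right root. In every cell of $I_{j+1}$, the edges of colours at most $j$ are those of the copies with secrets $\omega(u)$ and $\omega'(u)$, and these copies have the same non-root labels. The runs therefore agree until a probe names one of the following:

1. the index $a_{j+1}$;
2. a root label or tag of $\omega'(u)$, in the probed cell $u$;
3. in case 1 only, the left root label of $\omega(u)$ with $u\in U_2$.

The run on $I_j$ is independent of $a_{j+1}$ and $\omega'$. The first two events thus have total probability at most

$$q\Big(\frac1{N-m}+\frac2N+\frac{2^{m+1}}M\Big)\le\frac{5q}N.$$

For the third event, consider the run in which all left-root tests on $U_2$ are answered negatively. It is independent of those labels, and it agrees with the run on $I_j$ until the first correct guess. So this event has probability at most $q/N$.

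The left side of (11) is therefore at most

$$\frac1N+\frac{2q(S+d)}{\sqrt N}+\frac{q(\sqrt N+q+6)}N\le5N^{-1/4},$$

because $S,q\le N^{1/8}$.

**Step 6: the old parameter gives the wrong map.** Return to the construction without the exchange. The input $\mathbb P_1$ is the same in $I_j$ and $I_{j+1}$. Run the decoder with $\theta_j$ and $x\sim\mathbb P_1$ in both. Only the first two events of Step 5 can make the runs differ, so they agree with probability at least $1-5q/N$.

In $I_{j+1}$, the sign vector of the third block of $T_1^*(x)$ is the new right root label. It is uniform and independent of the run on $I_j$. Let $\phi$ be the expected fraction of these signs that the decoder gets wrong, given the instances. Then $\mathbb E\phi\ge\frac12-5q/N$.

Each wrong sign contributes at least $(1-2r)^2$ to the squared error. The accuracy in (7) would thus imply $\phi\le0.13$. Since $\phi\le1$, the probability that $I_{j+1}$ has distinct tags and $\theta_j$ is inaccurate on it is at least

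$$\tfrac12-\tfrac{5q}N-0.13-\tfrac1N\ge\tfrac13.$$

On this event, the hypothesis on the scheme gives $J_{j+1}(\theta_j)>\min J_{j+1}+\eta$. Together with (11),

$$\mathbb E\min J_{j+1}\le\mathbb E\min J_j+5N^{-1/4}-\eta/3.$$

All losses lie in $[0,1]$. Summing over $j<m$ yields

$$\eta\le\frac3{m-1}+15N^{-1/4}\le\frac Cm.$$

For statement 1, take $m=\lfloor N^{1/8}\rfloor$. For statement 2, take $m=\lfloor h/6\rfloor$. Then $H\le C_0d^2+3m\le h$ as soon as $h\ge2C_0d^2$. ∎
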